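# Communication Lower Bounds for Time-Parallel Methods for Simple Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wen's recurrence method solves a simple continuous linear program (*SP*) by a sequential sweep through the time horizon. We ask how well this work can be shared by $P$ processors, each of which knows the data on one of $P$ equal time windows and broadcasts $M$ bits in each of $p$ simultaneous rounds. We assume positive constraint coefficients and data with $r\ge1$ bounded derivatives. For fixed $p$ and fixed $P\ge 2\cdot3^p$, the least worst-case error has exact order $M^{-(2p+r-1)}$, both for the optimal value and for an optimal schedule. If $P$ and $M$ are positive powers of $\log(1/\varepsilon)$ with $P\ge\log^6(1/\varepsilon)$, then error $\varepsilon$ requires $\Omega(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2)$ rounds. This is tight up to one factor $\log\log(1/\varepsilon)$. The lower bounds allow randomization and unlimited local computation.

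**Keyword**—Continuous linear program; Recurrence method; Time-parallel method; Communication complexity

## 1. INTRODUCTION

Let $T,\beta,\gamma>0$, and let $f$ and $g$ be continuous on $[0,T]$ with $g>0$. This paper concerns the simple continuous linear program

$$\begin{aligned}(SP):\quad&\text{maximize}&&\int_0^T f(t)x(t)\,dt\\&\text{subject to}&&\beta x(t)-\gamma\int_0^t x(s)\,ds\le g(t),\quad t\in[0,T],\\&&&x\in L^\infty_+[0,T].\end{aligned}$$

It is the scalar case of the bottleneck problems of [Bellman (1957)]. [Wen et al. (2009)] solved its discretized dual by a backward recurrence whose inputs are the minima of $f$ and $g$ on $2^n$ subintervals. [Wen (2009)] replaced these minima by midpoint values and proved an error bound $O(2^{-n})$ for Lipschitz data. What remains is the recurrence itself, a chain of $2^n$ dependent steps.

The standard way to shorten such a chain is to give each processor a time window and to reconcile the windows in a few rounds of communication. This idea goes back to [Nievergelt (1964)]. For smooth differential equations, Newton-type versions converge locally quadratically, so the number of rounds grows only like $\log\log(1/\varepsilon)$; see [Chartier and Philippe (1993), Gander and Vandewalle (2007)]. The recurrence for (*SP*) is scalar, monotone and convex, and one might expect the same of it.

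We show that no method achieves this uniformly over data with $r$ bounded derivatives. Let $P$ processors hold equal windows and broadcast $M$ bits each in $p$ simultaneous rounds.

- If $P\ge\log^6(1/\varepsilon)$, error $\varepsilon$ requires $\Omega\big(\log(1/\varepsilon)/(\log(PM)\log\log(1/\varepsilon))\big)$ rounds. The factor $\log\log(1/\varepsilon)$ can be dropped when $\log P$ is at least a fixed positive power of $\log(1/\varepsilon)$ (Theorem 3).
- For fixed $p$ and fixed $P\ge2\cdot3^p$, the least error is $\Theta(M^{-(2p+r-1)})$ (Theorem 4). Each round is therefore worth exactly two derivatives of the data.

We know of no earlier lower bound of this kind for (*SP*) in the literature. The closest results concern other problems. [Kung (1976)] limits the parallel speed-up for exact evaluation of rational recurrences by a degree argument. [Andoni et al. (2020)] show that a one-dimensional sum of hinge functions needs a sketch of size $\Theta(\varepsilon^{-1/2})$, which is the analogue of our case $p=r=1$. [Assadi et al. (2019)] prove that, for fixed $p$, solving a general two-variable linear program with $N$ constraints exactly in $p$ rounds takes $\Omega(N^{1/(2p)})$ bits. Here the constraint operator is fixed, the data are smooth, and only an approximate answer is required.

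Our hard instances make the dual state perform a chain of table look-ups. The difficulty of such chains is due to [Nisan and Wigderson (1993)], and Lemma 3 adapts the standard argument; see also [Chakrabarti et al. (2016)]. Storing successive results at finer and finer scales of a differential equation comes from [Kawamura (2010)], where the whole right-hand side may be designed freely. Erasing results by recomputing them comes from [Bennett (1989)], and we use an additive form like that of [Ben-Or and Cleve (1992)]. The obstacle in (*SP*) is that every flow is convex, so an erased result leaves a trace in the slope. The new step is to cancel this trace exactly by processing the mirror image of the result.

Section 2 describes the model and gives the upper bound. Section 3 bounds the number of rounds, and Section 4 determines the exact rate. We write $V(SP)$ for the optimal value, $u_\pm=\max\{\pm u,0\}$ and $[S]=\{1,\dots,S\}$. "Smooth" means infinitely differentiable.

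## 2. PRELIMINARY RESULTS

Fix an integer $r\ge1$. The case $r=1$ of the following assumption is the Lipschitz setting of [Wen (2009)].

**Assumption 1.** The functions $f$ and $g$ have Lipschitz derivatives of order $r-1$, their derivatives of orders $0,\dots,r$ are bounded by a given constant, and $g>0$.

The change of variables $t'=\gamma t/\beta$, $x'=\beta x$ reduces (*SP*) to the case $\beta=\gamma=1$. Since the problem is homogeneous in $f$ and in $g$, we may also take the constant in Assumption 1 to be $1$. We make both normalizations. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $r$ and $T$.

A *schedule* is a measurable function $a:[0,T]\to[0,1]$. It determines a feasible solution through $x=a\,(g+X)$, where $X(t)=\int_0^tx$. Note that $g\le g+X\le e^T$. The *loss* of the schedule is $V(SP)-\int_0^T fx$.

**Lemma 1.** Let $W$ solve $W(t)=\int_t^T(f+W)_+\,ds$, and put $u=f+W$. Then $V(SP)=\int_0^Tgu_+$, and the loss of a schedule $a$ is

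$$\int_0^T(g+X)\big[(1-a)u_++au_-\big]\,dt.\tag{1}$$

*Proof.* For any feasible $x$, Fubini's theorem gives $\int u_+X=\int Wx$. Hence

$$\int gu_+-\int fx=\int u_+(g+X-x)+\int u_-x\ge0.$$

The right side vanishes when $a$ is the indicator of $\{u>0\}$. Both claims follow. ∎

The recurrence of [Wen (2009)] is an Euler scheme for $W$. We now reverse time. Put $y(s)=W(T-s)$ and $\theta(s)=-f(T-s)$, and read $g$ and $a$ in reversed time too. Then

$$y'=(y-\theta)_+,\qquad y(0)=0,\tag{2}$$

and $u=y-\theta$. If $g\equiv1$, then $V(SP)=y(T)$.

On an interval $[s_0,s_1]$ of length $\Delta$, let $y_z$ solve the differential equation with $y_z(s_0)=z$. We call $\Phi(z)=y_z(s_1)$ the *flow*, and we put $\Gamma(z)=\int_{s_0}^{s_1}g\,(y_z-\theta)_+\,ds$.

**Lemma 2.**

(i) Let $A_z$ be the indicator of $\{y_z\ge\theta\}$. The right derivatives in $z$ are

$$\partial_zy_z(s)=\exp\int_{s_0}^sA_z,\qquad\Gamma'(z)=\int_{s_0}^{s_1}gA_z\,\partial_zy_z\,ds.\tag{3}$$

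Thus $\Phi$ and $\Gamma$ are convex, $1\le\Phi'\le e^\Delta$, and $0\le\Gamma'\le e^T\Delta$.

(ii) Solutions are nondecreasing in time, and they rest while $\theta\ge y$. Replacing $\theta$ by $\tilde\theta$ changes a solution by at most $e^T\int|\theta-\tilde\theta|$.

(iii) For $w>0$, the equation is invariant under $(y,\theta)\mapsto(z+wy,z+w\theta)$.

*Proof.* For $z'>z$, the difference $D=y_{z'}-y_z$ satisfies $D'=\chi D$ with $0\le\chi\le1$, and $\chi\to A_z$ pointwise as $z'\downarrow z$. This gives (3). Convexity follows because $A_z$ is nondecreasing in $z$. The remaining claims follow from the equation and Gronwall's inequality. ∎

**The model.** Divide $[0,T]$ into $P$ windows of length $\Delta=T/P$, numbered in order of increasing $s$. Processor $k$ knows $f$ and $g$ on window $k$. In each of $p\ge1$ rounds, all processors simultaneously broadcast $M\ge1$ bits each. A message may be any function of the sender's data, the messages of earlier rounds, and shared random bits.

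We consider two tasks. In the first, an estimate of $V(SP)$ is computed from the messages. In the second, each processor ends by choosing a schedule on its own window, and the error is the loss. For either task, $\mathcal E(p,P,M)$ denotes the infimum of the numbers $\varepsilon$ such that some method has error at most $\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumption 1. All theorems below hold for both tasks.

The upper bound iterates the method of [Nievergelt (1964)]. Let $\Phi_k,\Gamma_k$ belong to window $k$, and let $z_k\in[0,e^T]$ be the value of the solution of (2) at the start of that window. The tolerances $E_j$ are specified in the proof of Theorem 1.

**Algorithm 1:**

Step 1. Set $j\leftarrow1$ and $I_k\leftarrow[0,e^T]$ for all $k$.

Step 2. Processor $k$ broadcasts approximations $\hat\Phi_k,\hat\Gamma_k$ with error at most $\Delta E_j$ on $I_k$.

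Step 3. Put $\hat z_1=0$, and let $\hat z_{k+1}$ be the point of $I_{k+1}$ nearest to $\hat\Phi_k(\hat z_k)$. Then replace each $I_k$ by $\{z\in I_k:|z-\hat z_k|\le Te^TE_j\}$.

Step 4. If $j<p$, increase $j$ by one and return to Step 2. Otherwise output the value $\sum_k\hat\Gamma_k(\hat z_k)$, and use the schedule $A_{\hat z_k}$ on window $k$.

**Theorem 1.** Under Assumption 1, $\mathcal E(p,P,M)\le C^pM^{-(2p+r-1)}$ for all $p,P,M$. A deterministic method achieves this bound.

*Proof.* If $z_k\in I_k$ for all $k$, then $|\hat z_{k+1}-z_{k+1}|\le e^\Delta|\hat z_k-z_k|+\Delta E_j$. Hence $|\hat z_k-z_k|\le Te^TE_j$, and Step 3 keeps $z_k$ in $I_k$. The final value has error at most $CE_p$. The final schedule differs from the indicator of $\{u>0\}$ only where $|u|\le CE_p$, so its loss is at most $CE_p$ by (1).

It remains to show that, for any integer $n\ge1$, messages of $Cn$ bits allow

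$$E_1=Cn^{-r-1},\qquad E_{j+1}=Cn^{-2}E_j.$$

We then take $n$ proportional to $M$; for bounded $M$ the theorem is trivial. We treat $\Gamma=\Gamma_k$, since $\Phi_k(z)-z$ is the special case $g\equiv1$.

*First round.* The functions with $r$ derivatives bounded as in Assumption 1 have an $n^{-r}$-net of size $2^{Cn}$ in the uniform norm [Kolmogorov and Tikhomirov (1959)]. The processor sends net points $\tilde\theta,\tilde g$ close to $\theta,g$. Everyone can then compute the corresponding $\tilde y_z$ and $\tilde\Gamma$.

By Lemma 2(ii), $y_z-\theta$ and $\tilde y_z-\tilde\theta$ differ by at most $\mu=(1+Te^T)n^{-r}$. Thus $|\Gamma-\tilde\Gamma|\le C\Delta n^{-r}$, and (3) gives $|\Gamma'-\tilde\Gamma'|\le CK$, where

$$K(z)=\Delta n^{-r}+\operatorname{meas}\{s:|\tilde y_z(s)-\tilde\theta(s)|\le\mu\}.$$

The function $K$ is known to everyone. Since $\partial_z\tilde y_z\ge1$, Fubini's theorem gives $\int_0^{e^T}K\le C\Delta n^{-r}$.

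Divide $[0,e^T]$ into $n$ intervals carrying equal integrals of $K$. On each of them $\Gamma-\tilde\Gamma$ varies by at most $C\Delta n^{-r-1}$. Round its values at the division points to multiples of $\Delta n^{-r-1}$. The first value takes $O(1+\log n)$ bits, and each successive difference takes $O(1)$ bits.

*Later rounds.* After round $j$, the interval $I_k$ has length at most $CE_j$, and the value of $\Gamma$ at its left end is known to within $\Delta E_j$. Subtract the known estimate, divide by $C\Delta E_j$, and rescale $I_k$ to $[0,1]$. The result is convex, $1$-Lipschitz and bounded by $1$. Such functions have an $n^{-2}$-net of size $2^{Cn}$ in the uniform norm [Bronshtein (1976)], and the processor sends a nearest net point. ∎

## 3. A LOWER BOUND ON THE NUMBER OF ROUNDS FOR SOLVING (SP)

From now on $g\equiv1$ and

$$S=50p^3PM.$$

Let $\pi_1,\dots,\pi_{p+1}:[S]\to[S]$ be independent uniformly random functions, called *tables*. Put

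$$v_0=1,\qquad v_j=\pi_j(v_{j-1}),\qquad\xi=(-1)^{v_{p+1}}.$$

An object is *public* if it does not depend on the tables.

**Lemma 3.** Suppose that the data on each window depend on at most one table, whose index is public. Then no function of the messages and the shared random bits equals $\xi$ with probability greater than $0.6$.

*Proof.* By averaging, we may fix the random bits. Let $\mathcal F_j$ consist of $\pi_1,\dots,\pi_j$ and the messages of the first $j$ rounds. Let $\delta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $\mathcal F_j$ and the uniform law. Then $\delta_0=0$.

Let $\mathcal G_j$ consist of $\mathcal F_{j-1}$ and the round-$j$ messages of the processors holding $\pi_{j+1},\dots,\pi_{p+1}$. Fixing these messages and those of earlier rounds imposes a separate condition on each table. Hence $\pi_j,\dots,\pi_{p+1}$ are independent given $\mathcal F_{j-1}$ or $\mathcal G_j$, and $\pi_j$ has the same law under both conditionings. Also, $\mathcal F_j$ is equivalent to $(\mathcal G_j,\pi_j)$. So $\pi_{j+1}$ has the same law given $\mathcal F_j$ as given $\mathcal G_j$.

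Let $D_i\in[0,1]$ be the distance from uniform of the law of $\pi_{j+1}(i)$ given $\mathcal G_j$. Then

$$\delta_j=\mathbb E\sum_i\Pr(v_j=i\mid\mathcal F_{j-1})D_i\le\delta_{j-1}+\frac1S\sum_i\mathbb ED_i.$$

The mutual information between $\pi_{j+1}$ and $\mathcal G_j$ is at most $pPM$, because the tables are independent and only $pPM$ bits are sent. By subadditivity of entropy and the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{pPM/(2S)}=1/(10p)$. Thus $\delta_p\le0.1$. Since $S$ is even, the claim follows. ∎

**Lemma 4.** Suppose that $\theta$ is smooth, depends on the tables as in Lemma 3, and has derivatives of orders $0,\dots,r$ bounded by a public number $K$. Let $I$ be a public interval of length at most $1$ that meets only windows with public data. Suppose that there are public numbers $z$ and $\eta>0$ such that $\theta=z$ on $I$, and the solution of (2) satisfies $\xi(y-z)\ge\eta$ on $I$ and at $T$. Then

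$$\mathcal E(p,P,M)\ge\frac{\eta|I|}{2K}.$$

*Proof.* The instance $\theta/K$ satisfies Assumption 1 and has the solution $y/K$. An estimate of $V(SP)$ with error less than $\eta/K$ reveals $\xi$ by comparison with $z/K$.

By (1), a schedule with loss less than $\eta|I|/(2K)$ has $\int_Ia>|I|/2$ if $\xi=1$, and $\int_Ia<|I|/2$ if $\xi=-1$. On $I$ the schedule depends only on the messages and the random bits. In either task, success with probability $2/3$ contradicts Lemma 3. ∎

We build $\theta$ from $L\le P$ *blocks*, which are functions on intervals of length

$$b=\min\{T,1\}/(4L).$$

Form $L$ consecutive groups of $\lfloor P/L\rfloor$ windows. Each group has length at least $2b$, and we place one block at its middle. Outside the blocks $\theta$ will be high enough for the state to rest.

A *program* is a sequence of blocks, each depending on at most one table, whose index is public. Its flow is the composition of the flows of its blocks.

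Let $\mathcal T$ be a full binary tree whose leaves, from left to right, are consecutive tables. Let $\Pi$ be the composition of these tables, applied in that order. For a leaf, put

$$L(\mathcal T)=1,\qquad\rho(\mathcal T,n)=\frac b{48n}.$$

For a tree with left and right subtrees $\mathcal T_1,\mathcal T_2$, put

$$L(\mathcal T)=3L(\mathcal T_1)+2L(\mathcal T_2),\qquad\rho(\mathcal T,n)=\frac{\rho(\mathcal T_1,n)\,\rho(\mathcal T_2,nS)}{24S}.\tag{4}$$

The next lemma adds a function of the final look-up to the state and leaves no other trace of the tables. For the induction, it does so near $n$ points at once.

**Lemma 5.** Suppose that $bL(\mathcal T)\le1$, and write $\rho=\rho(\mathcal T,n)$. Let $z_1<\dots<z_n$ be public *centres* with gaps at least $d>0$, and let $j_1,\dots,j_n\in[S]$ be public *start values*. Then there are public numbers $z_1',\dots,z_n'$ with the following property.

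For any public *shift functions* $\varphi_\ell:[S]\to[-\rho d,\rho d]$, there is a program of $L(\mathcal T)$ blocks whose flow satisfies, for all $\ell\in[n]$ and $|\zeta|\le\rho d$,

$$z_\ell+\zeta\ \longmapsto\ z_\ell'+\lambda_\ell\big(\zeta+\varphi_\ell(\Pi(j_\ell))\big),\qquad\lambda_\ell=\exp\frac{bL(\mathcal T)(\ell-\frac12)}n.\tag{5}$$

Each block is a nondecreasing step function with values at least $z_1-d$.

*Proof.* We use induction on $\mathcal T$. Whenever (5) holds, taking zero shifts shows that the $z'_\ell$ are the images of the $z_\ell$ under a flow. Hence $z_\ell'\ge z_\ell$, and each distance between centres is multiplied by a factor in $[1,e^{bL(\mathcal T)}]$.

*Case 1: $\mathcal T$ is a leaf $\pi$.* Put $\sigma_\ell=\varphi_\ell(\pi(j_\ell))$. For $1\le\nu\le2n$, put $\mu_\nu=e^{b\nu/(2n)}-e^{b(\nu-1)/(2n)}\ge b/(2n)$. Define

$$\alpha_{2\ell-1}=z_\ell-\frac d4-\frac{\lambda_\ell\sigma_\ell}{\mu_{2\ell-1}},\qquad\alpha_{2\ell}=z_\ell+\frac d4+\frac{\lambda_\ell\sigma_\ell}{\mu_{2\ell}},$$

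$$\Phi(y)=y+\sum_{\nu=1}^{2n}\mu_\nu(y-\alpha_\nu)_+.$$

The terms containing $\sigma_\ell$ have absolute value at most $d/8$. Thus the $\alpha_\nu$ increase, and $z_\ell+\zeta$ lies between $\alpha_{2\ell-1}$ and $\alpha_{2\ell}$, where $\Phi$ has slope $\lambda_\ell$. Each sum $\mu_{2\ell-1}\alpha_{2\ell-1}+\mu_{2\ell}\alpha_{2\ell}$ is public and independent of the shifts. Therefore $\Phi$ has the form (5).

A constant $\theta$ held for time $\tau$ has the flow $y\mapsto y+(e^\tau-1)(y-\theta)_+$. By induction on $\nu$, the block that equals $\Phi(\alpha_\nu)$ on the $\nu$th of $2n$ equal subintervals has the flow $\Phi$. Its values are at least $\alpha_1\ge z_1-d$.

*Case 2: $\mathcal T$ has subtrees $\mathcal T_1,\mathcal T_2$.* Let $\Pi_1,\Pi_2$ be their compositions. Write

$$\rho_1=\rho(\mathcal T_1,n),\qquad\rho_2=\rho(\mathcal T_2,nS),\qquad\delta=\frac{\rho_1d}{4S},$$

so that $6\rho d=\rho_2\delta$. We concatenate five programs supplied by the induction hypothesis.

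- Calls 1, 3 and 5 use $\mathcal T_1$, with $n$ centres, gap parameter $d$ and start values $j_\ell$.
- Calls 2 and 4 use $\mathcal T_2$, with gap parameter $\delta$ and $nS$ centres indexed lexicographically by $(\ell,i)\in[n]\times[S]$. The start value at $(\ell,i)$ is $i$.

The corresponding slopes in (5) are

$$A=\exp\frac{bL(\mathcal T_1)(\ell-\frac12)}n,\qquad B_i=\exp\frac{bL(\mathcal T_2)\big((\ell-1)S+i-\frac12\big)}{nS},$$

where we suppress the dependence on $\ell$. Put $\bar i=S+1-i$ and $\tilde\zeta=\zeta+\varphi_\ell(\Pi(j_\ell))$. A superscript on $z$ denotes the output centres of that call.

Table 1 defines the centres and shifts for all $\ell$ and $i$, so they are public. Its last column follows the state that starts at $z_\ell+\zeta$, and in that column $i=\Pi_1(j_\ell)$.

Table 1. The five calls.

| Call | Centres | Shift function | State after the call |
|---|---|---|---|
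| 1 | $z_\ell$ | $i\mapsto(i-1)\delta$ | $z^1_\ell+A(i-1)\delta+A\zeta$ |
| 2 | $z^1_\ell+A(i-1)\delta$ | $A\varphi_\ell$ | $z^2_{\ell,i}+AB_i\tilde\zeta$ |
| 3 | $z^2_{\ell,1}$ | $i\mapsto(\bar i-1)\delta-z^2_{\ell,i}+z^2_{\ell,1}$ | $z^3_\ell+A(\bar i-1)\delta+A^2B_i\tilde\zeta$ |
| 4 | $z^3_\ell+A(i-1)\delta$ | $0$ | $z^4_{\ell,\bar i}+A^2B_iB_{\bar i}\tilde\zeta$ |
| 5 | $z^4_{\ell,1}$ | $i\mapsto z^4_{\ell,1}-z^4_{\ell,\bar i}$ | $z^5_\ell+A^3B_iB_{\bar i}\tilde\zeta$ |

We check that the calls are admissible. Every product of successive slopes is at most $e<3$. So for fixed $\ell$, the input or output centres of call 2 or 4 span at most $3S\delta$. The gaps in calls 1, 3 and 5 are at least $d$. Those in calls 2 and 4 are at least $\min\{\delta,d-3S\delta\}=\delta$.

In calls 2 and 4, the shifts and the distance of the state from its centre are at most $6\rho d=\rho_2\delta$. In the other calls they are at most $3S\delta+\delta\le\rho_1d$. All centres are at least $z_1$, which gives the lower bound on the blocks.

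Finally,

$$B_iB_{\bar i}=\exp\frac{2bL(\mathcal T_2)(\ell-\frac12)}n$$

does not depend on $i$. Hence $A^3B_iB_{\bar i}=\lambda_\ell$. No centre depends on the functions $\varphi_\ell$, so (5) holds with $z'_\ell=z^5_\ell$. ∎

**Theorem 2.** Suppose that Assumption 1 holds. Let $1\le k\le m$ be integers with $P\ge25^m$ and $\binom{m+k}k>p$. Then

$$\mathcal E(p,P,M)\ge(PM)^{-Ckp}.$$

*Proof.* By Pascal's rule, there is a full binary tree with $\binom{m+k}k$ leaves in which every path from the root has at most $m$ left edges and at most $k$ right edges. Prune it to a tree $\mathcal T$ with $p+1$ leaves. By (4), $L(\mathcal T)\le(p+1)3^m2^k\le24^m$. We may therefore take $L=L(\mathcal T)+1\le P$. Also by (4),

$$\rho:=\rho(\mathcal T,1)\ge\Big(\frac b{1152\,S^{k+1}}\Big)^{p+1}.$$

Apply Lemma 5 with $n=d=j_1=1$, $z_1=0$ and $\varphi_1(i)=(-1)^i\rho$. The program takes $0$ to $z+\lambda_1\xi\rho$, where $z$ is public. Append a last block equal to $z$, and put $\theta=3$ outside the blocks.

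Since $\theta\ge-1$ and the blocks have total length at most $1$, the state stays in $[0,2]$. It therefore rests outside the blocks, and replacing $\theta$ by $\min\{\theta,3\}$ changes nothing. From the start of the last block onward, $\xi(y-z)\ge\rho$.

The total variation of $\theta$ is at most $8L$. Convolve $\theta$ with a standard mollifier of radius $h=c\rho/L\le b/4$. This changes $\theta$ by at most $8Lh$ in $L^1$, and hence changes $y$ by at most $\rho/2$ if $c$ is small. Each group still depends on at most one table, and the last group is public.

Lemma 4 now applies with $I$ the middle half of the last block, $\eta=\rho/2$ and $K=Ch^{-r}$. It gives $\mathcal E\ge cb\rho(\rho/L)^r$. The theorem follows from $L\le P$, $b\ge c/P$ and $S\le50P^4M$. ∎

**Theorem 3.** Suppose that Assumption 1 holds and $\varepsilon$ is sufficiently small. Put $\Lambda=\log(1/\varepsilon)$, and let $p^*$ be the least $p$ with $\mathcal E(p,P,M)\le\varepsilon$.

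(i) If $M\ge C$, then $p^*\le1+\Lambda/\log M$.

(ii) If $P\ge\Lambda^6$, then $p^*\ge c\Lambda/(\log(PM)\log\Lambda)$.

(iii) Fix $\delta>0$. If $\log P\ge\Lambda^\delta$, then $p^*\ge c\Lambda/\log(PM)$. Here $c$ and the required smallness of $\varepsilon$ also depend on $\delta$.

*Proof.* For $M\ge C$, Theorem 1 gives $\mathcal E\le M^{-p}$, which proves (i).

For the other parts we may assume $p^*\le\Lambda$. Put $m=\lfloor\log_{25}P\rfloor$. In (ii), take $k=\lceil\log_2(\Lambda+1)\rceil$. For large $\Lambda$ we have $k\le m$ and $\binom{m+k}k\ge2^k>\Lambda$. In (iii), take $k=\lceil2/\delta\rceil$. For large $\Lambda$ we have $k\le m$ and $\binom{m+k}k\ge(m/k)^k>\Lambda$. In both cases Theorem 2 gives $\Lambda\le Ckp^*\log(PM)$. ∎

## 4. THE EXACT RATE FOR A FIXED NUMBER OF ROUNDS

If every right subtree is a leaf, (4) gives a radius of order $S^{-2p}$. Mollification would then multiply the exponent by $r+1$. To avoid this loss, we carry out the five calls with smooth blocks and cancel the resulting nonlinear terms exactly.

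In this section $L=2\cdot3^p$. Constants may also depend on $p$, but never on $S$.

**Lemma 6.** There are $\kappa>0$ and a smooth function $\Psi$ on $[-1,1]$, with $\Psi'\ge1$ and $\Psi''>0$, such that the following holds. Let $\omega$ be smooth and compactly supported in $(-1,1)$, with

$$\|\omega\|_{C^2}\le\kappa,\qquad|\omega^{(j)}|\le KS^{j-2}\quad(3\le j\le r+1).$$

Then $\Psi+\omega$ is the flow on $[-1,1]$ of a smooth block $\theta$ that equals $9$ near both ends and satisfies $\|\theta\|_{C^r}\le C_KS^{r-1}$. Solutions starting in $[-1,1]$ stay below $9$.

*Proof.* Fix a smooth block $\theta_0$ that equals $9$ near both ends and $-2$ near $b/2$. Let it be monotone on each half, with $\theta_0'\ne0$ wherever $-2<\theta_0<9$. Let $\Psi=\Psi_2\circ\Psi_1$ be its flow, factored into the flows of the two halves.

A solution starting at $z\in[-1,1]$ stays below $3e^b-2<9$. It rests until the time $\tau_1(z)$ at which the descending branch reaches $z$. It then moves until the ascending branch overtakes it at a time $\tau_2(z)$, and rests afterwards. Both crossings are transversal, so these functions are smooth. By (3), $\log\Psi'=\tau_2-\tau_1$. Since $\tau_1'<0\le\tau_2'$, we have $\Psi''>0$.

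Given $\omega$, put

$$\Phi_1=\Psi_2^{-1}\circ(\Psi+\omega),\qquad\tau=b/2-\log\Phi_1'.$$

Then $\tau=\tau_1$ near $\pm1$, and $\tau'\le-c$ if $\kappa$ is small. On $\tau_1([-1,1])$, replace $\theta_0$ by the inverse function of $\tau$. The new block is smooth. By (3), the flow of its first half has derivative $e^{b/2-\tau}=\Phi_1'$. Its value at $-1$ is unchanged, so this flow is $\Phi_1$.

The chain rule gives $|\tau^{(j)}|\le C_KS^{j-1}$ for $1\le j\le r$. Thus $z\mapsto S\tau(z/S)$ has bounded derivatives of orders $1,\dots,r$, and its first derivative is bounded away from zero. Its inverse also has bounded derivatives of these orders. Scaling back gives $|\theta^{(j)}|\le C_KS^{j-1}$. ∎

**Lemma 7.** For $1\le q\le p+1$, there are public numbers $w_q=c_qS^{-2(q-1)}\le1$ and $z_q$ with $|z_q|\le C$, and a public smooth convex function $R_q$ on $[-w_q,w_q]$, with the following properties. First,

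$$R_q(0)=0,\qquad R_q'\ge1,\qquad|R_q^{(j)}|\le C_jw_q^{1-j}\quad(j\ge1).\tag{6}$$

Second, for every public $\varphi:[S]\to[-w_q,w_q]$ there is a program of $2\cdot3^{q-1}-1$ blocks with flow

$$\zeta\longmapsto z_q+R_q(\zeta)+\varphi(v_q),\qquad|\zeta|\le w_q.\tag{7}$$

Each block has the form $z+w\theta$, where $|z|\le C$ and $0<w\le1$ are public and $\theta$ comes from Lemma 6 with $K\le C$. The state enters that block in $[z-w,z+w]$.

*Proof.* Fix a smooth cutoff $\chi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For $q=1$, let $w_1\le\frac14$ be a small constant and apply Lemma 6 with $\omega=\varphi(v_1)\chi$. This gives (7) with $z_1=\Psi(0)$ and $R_1=\Psi-\Psi(0)$.

Suppose that the claim holds for $q$. By Lemma 2(iii), we may measure the state in units of $w_q$. We may also drop the additive constants $z_q$ and $\Psi(0)$ by translating all subsequent blocks. These translations are public, independent of $\varphi$, and bounded in the original units. Thus we have programs with flow $R(\zeta)+\varphi(v_q)$ on $[-1,1]$, where $R(0)=\Psi(0)=0$. Every derivative of $R$ is bounded independently of $S$.

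*The mirror point.* Put $U=R\circ\Psi$ near $0$. Since $R$ is convex, $(\log U')'\ge\Psi''/\Psi'\ge c$. Hence the equation

$$U'(\alpha)\,U'(\bar\alpha)=U'(0)^2\tag{8}$$

defines a smooth function $\alpha\mapsto\bar\alpha$ near $0$, with $\bar0=0$. Define

$$H_\alpha(y)=U\big(R(y)+\bar\alpha-U(\alpha)\big)-U(\bar\alpha),$$

$$\Omega(\alpha,\sigma,\zeta)=H_\alpha^{-1}\big(U(U(\zeta))+\sigma\big)-\Psi(\alpha+\zeta).$$

Because $H_\alpha'\ge1$, these functions are smooth near the origin. The size of the neighbourhood and the bounds on all derivatives are independent of $S$.

Since $H_0\circ\Psi=U\circ U$, we have $\Omega(0,0,\cdot)=0$. Since $H_\alpha(\Psi(\alpha))=0$, we have $\Omega(\alpha,0,0)=0$. By (8),

$$\partial_\zeta\Omega(\alpha,0,0)=\frac{U'(0)^2}{U'(\bar\alpha)\,R'(\Psi(\alpha))}-\Psi'(\alpha)=0.$$

These three identities and Taylor's formula give

$$|\partial_\zeta^j\Omega|\le C_j\big(|\alpha|\,|\zeta|^{(2-j)_+}+|\sigma|\big),\qquad j\ge0.\tag{9}$$

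*The look-up block.* Let $\vartheta>0$ be a small constant. Put $h=\vartheta/S$ and $\alpha_i=ih$ for $i\in[S]$. Given a public $\varphi:[S]\to[-\vartheta h^2,\vartheta h^2]$, set

$$\omega(y)=\sum_{i=1}^S\chi\Big(\frac{y-\alpha_i}h\Big)\,\Omega\big(\alpha_i,\ \varphi(\pi_{q+1}(i)),\ y-\alpha_i\big).$$

The summands have disjoint supports, so (9) gives $|\omega^{(j)}|\le C_j\vartheta h^{2-j}$. For small $\vartheta$, Lemma 6 provides a block with flow $\Psi+\omega$. It depends only on $\pi_{q+1}$.

*The program.* Concatenate the following five parts:

1. the program for $q$ with shift function $i\mapsto\alpha_i$;
2. the block with flow $\Psi+\omega$;
3. the program for $q$ with shift function $i\mapsto\bar\alpha_i-U(\alpha_i)$;
4. the block with flow $\Psi$;
5. the program for $q$ with shift function $i\mapsto-U(\bar\alpha_i)$.

Start at $\zeta$ with $|\zeta|\le\vartheta h^2$, and let $i=v_q$. All shifts and all states between the parts are $O(\vartheta)$, so each part is admissible.

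The first part leads to $\alpha_i+R(\zeta)$, and $|R(\zeta)|\le h/4$. The second therefore leads to

$$H_{\alpha_i}^{-1}\big(U(U(R(\zeta)))+\varphi(v_{q+1})\big).$$

The last three parts together act as $H_{\alpha_i}$. The final state is thus $U(U(R(\zeta)))+\varphi(v_{q+1})$.

In the original units this is (7), with $w_{q+1}=\vartheta^3S^{-2}w_q$ and with $R_{q+1}$ the rescaling of $U\circ U\circ R$. This function is convex and satisfies (6), because $w_q^{1-j}\le w_{q+1}^{1-j}$. The number of blocks is $3(2\cdot3^{q-1}-1)+2=2\cdot3^q-1$. ∎

**Theorem 4.** Suppose that Assumption 1 holds and $P\ge2\cdot3^p$. Then there are constants $c_p,C_p>0$, depending only on $p$, $r$ and $T$, such that for every $M$,

$$c_p\,(PM)^{-(2p+r-1)}\le\mathcal E(p,P,M)\le C_p\,M^{-(2p+r-1)}.$$

In particular, for fixed $p$ and fixed $P\ge2\cdot3^p$, messages of $\Theta(\varepsilon^{-1/(2p+r-1)})$ bits are necessary and sufficient for error $\varepsilon$.

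*Proof.* The upper bound is Theorem 1. For the lower bound, apply Lemma 7 with $q=p+1$, $\eta=w_{p+1}$ and $\varphi(i)=(-1)^i\eta$. The program has $L-1$ blocks and takes $0$ to $z+\xi\eta$, where $z=z_{p+1}$. Append a last block equal to $z$, and let $I$ be its interval.

Fix a constant level above the end values of all blocks. Within distance $b/4$ on either side of each block, join its end value smoothly and monotonically to this level. Keep $\theta$ at this level elsewhere.

Before the last group, the state rests outside the blocks. From the start of the last group onward we have $\theta\ge z$, and hence $\xi(y-z)\ge\eta$. Lemma 4 applies with $K=CS^{r-1}$ and $\eta=cS^{-2p}$. Since $S=50p^3PM$, the result follows. ∎

**Remarks:**

(1) Local computation is free in the model. The lower bounds therefore persist if the interval minima of [Wen et al. (2009)], or exact solutions of the local problems, cost nothing. They concern communication and synchronization, and do not bound arithmetic depth when communication is unlimited.

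(2) The coding of convex functions in Theorem 1 can also be used in the first round. It gives error $O(M^{-2p})$ for bounded continuous data and fixed $p$. Thus, for fixed $P\ge2\cdot3^p$, a Lipschitz condition does not improve the rate.

(3) Some lower bound on $P$ is necessary. If $P\le p$, the processors can run the recurrence one after another, with error exponentially small in $M$. We have not determined the exact rate for $p<P<2\cdot3^p$, nor whether the factor $\log\Lambda$ in Theorem 3(ii) can be removed.

**Examples:**

*Example 1.* For Lipschitz data, the sequential method of [Wen (2009)] has error $O(2^{-n})$ on $2^n$ subintervals. By Theorem 4, keeping this accuracy on a fixed number $P\ge54$ of processors takes messages of order $2^{n/2}$, $2^{n/4}$ and $2^{n/6}$ bits for one, two and three rounds, respectively.

*Example 2.* If $f\ge0$, every $\Phi_k$ and $\Gamma_k$ is affine on $[0,e^T]$. One round with $O(\log(P/\varepsilon))$ bits per processor then gives error $\varepsilon$. The lower bounds thus come from the operation $\max\{\cdot,0\}$ in the recurrence.
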